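\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mat}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\pam}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact High-SNR Sum Capacity of Generic Two-User Interference Networks with Full-Duplex Destinations and Any Number of Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully connected real Gaussian network with two source-destination pairs and any number of causal full-duplex relays is considered. It has one degree of freedom, so for fixed gains and high power $P$, relaying and cooperation can only add a constant to the sum capacity. This constant is determined exactly when the destinations are full-duplex and the gains satisfy explicit non-degeneracy conditions, which hold almost everywhere. The sum capacity is then $\frac12\log P+\Gamma+o(1)$, where $\Gamma$ is given by a small convex program. The interference may be weak, mixed or strong, and each source may or may not listen to the channel. If the sources only transmit and the destinations only receive, the corresponding formula is exact for non-degenerate gains under strong interference. In the other regimes of that setup, it is accurate within a gap that vanishes as the total strength of the source-relay links grows.
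\end{abstract}

\section{Introduction}

A relay can help an interference channel (IC) in two ways. It contributes transmit power, and it makes an additional observation of the sources. Both contributions have to pass through the shared channel, where they compete with the data. A basic question is how much of them remains once this cost is paid.

For the IC with one full-duplex relay (IC-FDR), inner and outer bounds were developed in \cite{SahinErkip,Maric,TianYener,CS}. Chaaban and Sezgin \cite{CS} gave a closed form sum-rate bound with the correct pre-log. Their gap to the achievable rates depends on the ratio of the source-relay gain to the cross gain. Later, the generalized degrees of freedom of the symmetric IC-FDR were found \cite{CS2,Gherekhloo}, and a constant gap was obtained for a relay that hears only one source \cite{Bassi}.

Full-duplex terminals can also act as relays. H{\o}st-Madsen \cite{HM} showed that such cooperation between two pairs gives only an additive gain at high SNR, and bounded this gain from both sides. Prabhakaran and Viswanath found the sum capacity with source cooperation \cite{PVs} and with destination cooperation \cite{PVd} within a constant, which is 43 bits for the latter (complex) channel. Cadambe and Jafar \cite{CJ} proved that the pre-log of a fully connected network is unchanged by any number of relays, feedback and cooperation. The whole benefit of these techniques at high SNR therefore lies in the next term of the expansion. To our knowledge, this term has not been determined.

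In this paper we determine it for two users, full-duplex destinations, any number of relays, and fixed non-degenerate real gains. Theorem \ref{Main} states that the sum capacity is
\begin{equation*}
\max_{\mat K}\min_{i\neq j}\frac12\log\frac{P\,\sigma_j^2(\mat K)\,\rho_i^2}{h_{ij}^2}+o(1).
\end{equation*}
Here $h_{ij}$ is the cross gain from source $i$ to destination $j$, $\rho_i^2$ is the total power gain from source $i$ to all receiving nodes, and $\sigma_j^2(\mat K)$ is the beamforming gain at destination $j$ under the normalized input covariance $\mat K$. Thus the network obtains a transmit array gain and a receive array gain at the same time, although its nodes can coordinate only over the channel itself. No restriction is placed on the strength of the interference. The result includes destination cooperation without relays. The same scheme also gives the high-SNR sum capacity of the non-degenerate IC-FDR with any number of relays under strong interference (Theorem \ref{Passive}).

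The upper bound is a sharpening of the genie arguments in \cite{HM,CJ,CS}. The main work is the transmit strategy. It uses rate splitting \cite{HK}, decoding of sums \cite{KM,NG}, separate quantization of the terms of a linear function \cite{KP}, and two-slot alignment and neutralization \cite{GCJ,Mohajer,PVd}. The new element is a frame in which a bounded number of short exchanges coordinate $\Theta(\log P)$ channel uses, at a cost that vanishes.

Logarithms are binary, $C(x)=\frac12\log(1+x)$, $x^+=\max\{x,0\}$, and $x^n=(x(1),\dots,x(n))$. The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$, and $Z$ denotes an independent standard normal variable.

\section{Model}

The network has sources $s_1,s_2$, destinations $d_1,d_2$, and $N\geq0$ relays, each with one antenna. Source $s_k$ has a uniform message $m_k$ of rate $R_k$ for $d_k$, and the messages are independent. A receiving node $v$ observes
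\begin{equation*}
Y_v(t)=\sum_u h_{uv}X_u(t)+Z_v(t),
\end{equation*}
where the noises are i.i.d.\ $\mathcal N(0,1)$. The gains are real, fixed, and known to all nodes, and $h_{vv}=0$. We write $h_{kl}$ for $h_{s_kd_l}$. The input $X_u(t)$ is a function of the message of $u$, if any, and of its past observations $Y_u^{t-1}$, if any. Every node satisfies $\frac1n\sum_t\mathbb E[X_u(t)^2]\leq P$. Destination $d_k$ decodes from $Y_{d_k}^n$. Achievable rates are defined as usual, and $R_\Sigma(P)$ is the sum capacity.

Relays are always full-duplex. A source either \emph{listens} (is full-duplex) or is \emph{deaf}. We consider two setups.
\begin{itemize}
\item \emph{Cooperative:} both destinations are full-duplex, and each source may listen or be deaf.
\item \emph{Passive:} both sources are deaf and $X_{d_1}=X_{d_2}=0$. For $N=1$ this is the IC-FDR of \cite{CS}.
\end{itemize}
The set of full-duplex nodes is $\mathcal A$. The network is fully connected: $h_{uv}\neq0$ whenever $u$ transmits, $v$ receives and $u\neq v$. As an exception, the gain from a relay or a destination into a relay is allowed to be zero.

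Define the nodes whose observations of $s_i$ will be combined, and their total gain, by
\begin{equation*}
\mathcal H_i=(\mathcal A\cup\{d_j\})\setminus\{s_i\},\qquad
\rho_i^2=\sum_{v\in\mathcal H_i}h_{s_iv}^2 .
\end{equation*}
Let $\mathcal K$ be the set of matrices $\mat K\succeq0$, indexed by the nodes, such that $K_{uu}\leq1$, $K_{uu}=0$ if $u$ does not transmit, and $K_{s_1s_2}=0$ if both sources are deaf. With $\mat g_j=(h_{ud_j})_u$ and $\mat U\sim\mathcal N(0,\mat K)$, put
\begin{align}
\sigma_j^2(\mat K)&=\min_{\lambda\in\mathbb R}\operatorname{Var}(\mat g_j^T\mat U-\lambda U_{d_j}),\nonumber\\
\Gamma&=\max_{\mat K\in\mathcal K}\ \min_{i\neq j}\ \frac12\log\frac{\sigma_j^2(\mat K)\rho_i^2}{h_{ij}^2}.\label{Gamma}
\end{align}
Each $\sigma_j^2$ is a minimum of linear functions of $\mat K$. Hence (\ref{Gamma}) is a convex program, and its maximum is attained.

Let $[u,u';v,v']=h_{uv}h_{u'v'}-h_{uv'}h_{u'v}$.

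\begin{definition}\label{ND}
The gains are non-degenerate if the following hold.

(N1) $[s_1,s_2;v,d_j]\neq0$ for $j=1,2$ and all $v\in\mathcal A\setminus\{d_j\}$.

(N2) If $s_j$ listens, then $[s_1,u;d_1,d_2]$, $[s_2,u;d_1,d_2]$ and $[s_i,u;s_j,d_j]$ are non-zero for all $u\in\mathcal A\setminus\{s_1,s_2\}$.

(N3) If some source is deaf, there are real numbers $\mu$ and $\phi_r$, one for each relay $r$, such that
\begin{equation*}
D_u\triangleq\sum_r\phi_rh_{ur}\left(\frac{h_{rd_1}}{h_{ud_1}}-\frac{h_{rd_2}}{h_{ud_2}}\right)
\end{equation*}
equals $\mu$ for every relay $u$ and differs from $\mu$ for $u=s_1,s_2$.
\end{definition}

Almost all gains are non-degenerate. This is clear for (N1) and (N2), and (N3) always holds for $N=0$. For $N\geq1$, the $N$ homogeneous equations $D_u=\mu$ in $N+1$ unknowns have a solution with $\phi\neq0$, which depends only on the gains leaving the relays. If all minors $[s_k,r;d_1,d_2]$ are non-zero, then $D_{s_k}$ is a non-zero linear form in $(h_{s_kr})_r$, so it differs from $\mu$ outside a hyperplane. For $N=1$, (N3) says just that these two minors are non-zero.

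\section{Known Upper Bounds}

Two earlier bounds are recalled for comparison. The first is the two-user case of \cite{CJ}, written for real signals.

\begin{lemma}[\cite{CJ}]
$R_\Sigma(P)\leq\frac12\log P+o(\log P)$.
\end{lemma}

\begin{lemma}[\cite{CS}]\label{CSbound}
In the passive setup with one relay $r$ and positive gains,
\begin{align*}
R_\Sigma(P)\leq{}& C\Big(P\big(h_{rd_1}+\sqrt{h_{11}^2+h_{21}^2}\big)^2\Big)+C\Big(\frac{h_{s_2r}^2}{h_{21}^2}\Big)\\
&+C\Big(\frac{h_{22}^2P}{1+\max\{h_{21}^2,h_{s_2r}^2\}P}\Big).
\end{align*}
\end{lemma}

The second term in Lemma \ref{CSbound} comes from a genie that reveals a combination of noises, and such terms make the gap in \cite{CS} non-universal. It equals $\frac12\log(\rho_2^2/h_{21}^2)$. We will see that it is a real gain of the relay.

\section{A New Upper Bound}

Let $\bar\rho_i^2=\rho_i^2$ in the cooperative setup and $\bar\rho_i^2=\rho_i^2+(h_{ii}^2-h_{ij}^2)^+$ in the passive setup. Define $\bar\Gamma$ by (\ref{Gamma}) with $\bar\rho_i$ in place of $\rho_i$.

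\begin{theorem}\label{Upper}
In both setups and for every $P$,
\begin{equation*}
R_\Sigma(P)\leq\max_{\mat K\in\mathcal K}\min_{i\neq j}\Big\{C\big(P\sigma_j^2(\mat K)\big)+\frac12\log\frac{\bar\rho_i^2}{h_{ij}^2}\Big\}.
\end{equation*}
In particular, $R_\Sigma(P)\leq\frac12\log P+\bar\Gamma+O(1/P)$. The bound still holds if the relays share their past observations. In the cooperative setup, it holds even if the relays and the listening sources know the past observations of all nodes.
\end{theorem}

\begin{proof}
Consider a sequence of codes with vanishing error probability. Let $P\mat K$ be the covariance matrix of the inputs, averaged over time. Two deaf sources have independent inputs, so $\mat K\in\mathcal K$.

Fix $(i,j)$. Let $\mat Y(t)$ collect all outputs at time $t$, and let $S_t=(m_j,\mat Y^{t-1})$. By causality, $S_t$ determines every input at time $t$ except $X_{s_i}(t)$. After these inputs are subtracted, the outputs are $h_{s_iv}X_{s_i}(t)+Z_v(t)$. In the cooperative setup they have the sufficient statistic $X_{s_i}(t)+Z/\bar\rho_i$.

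In the passive setup, we first correlate $Z_{d_1}$ and $Z_{d_2}$ so that the weaker of the two destinations' observations of $X_{s_i}(t)$ is a degraded version of the stronger. This changes neither the inputs nor the error probability of either destination. The same statistic is then sufficient.

Since $\bar\rho_i\geq|h_{ij}|$, Fano's inequality gives
\begin{align*}
n(R_i-\epsilon_n)&\leq I(m_i;\mat Y^n|m_j)\\
&=\sum_t\big[h(X_{s_i}(t)+Z/\bar\rho_i|S_t)-h(Z/\bar\rho_i)\big]\\
&\leq\sum_t\big[h(X_{s_i}(t)+Z/h_{ij}|S_t)-h(Z/\bar\rho_i)\big]\\
&=\sum_t\big[h(Y_{d_j}(t)|S_t)-h(Z)\big]+n\log\frac{\bar\rho_i}{|h_{ij}|}\\
&\leq h(Y_{d_j}^n|m_j)-nh(Z)+n\log\frac{\bar\rho_i}{|h_{ij}|}.
\end{align*}
Add $n(R_j-\epsilon_n)\leq h(Y_{d_j}^n)-h(Y_{d_j}^n|m_j)$. As $X_{d_j}(t)$ is a function of $Y_{d_j}^{t-1}$, we have $h(Y_{d_j}^n)\leq\sum_th(Y_{d_j}(t)-\lambda X_{d_j}(t))$ for every $\lambda$. The Gaussian entropy bound and Jensen's inequality give $h(Y_{d_j}^n)-nh(Z)\leq nC(P\sigma_j^2(\mat K))$. The same $\mat K$ appears for both choices of $(i,j)$, which proves the bound.
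\end{proof}

\section{An Achievable Rate Region}

We build a frame of $\ell=\Theta(\log P)$ \emph{main slots} and a bounded number of \emph{side slots}, and then code across frames. Each side slot carries nearly $\frac12\log P$ bits of user data, so it costs almost nothing. As a by-product, the side slots before the main slots tell each node what to beamform, and those after them collect the nodes' observations.

Data are \emph{common} if the outer code delivers them to both destinations, and \emph{private} if it delivers them only to the intended one.

\subsection{Beamforming symbols}

We use the lower semicontinuity of mutual information under weak convergence of joint distributions \cite{Posner}. Fix a maximizer $\mat K$ in (\ref{Gamma}) and write $\sigma_j=\sigma_j(\mat K)$. Note that $\sigma_j>0$.

\begin{lemma}\label{Beam}
For all $\varepsilon,\nu>0$ there are $\tau>0$ and independent, finitely valued random vectors $\mat U^{(1)},\mat U^{(2)}$ with entries in $\tau\mathbb Z$ such that $U^{(j)}_{s_i}=0$ if $s_i$ is deaf, and $\mat U=\mat U^{(1)}+\mat U^{(2)}$ satisfies $\mathbb E[U_u^2]\leq1$, $U_u=0$ if $u$ does not transmit, and
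\begin{equation*}
h(\mat g_j^T\mat U+\nu Z|U_{d_j})\geq\tfrac12\log(2\pi e\sigma_j^2)-\varepsilon,\quad j=1,2.
\end{equation*}
\end{lemma}

\begin{proof}
Write $\mat K=\mat A_1\mat A_1^T+\mat A_2\mat A_2^T$, where row $s_i$ of $\mat A_j$ is zero if $s_i$ is deaf. If some source $s_k$ listens, take $\mat A_k=0$. Otherwise, take for $\mat A_1$ column $s_1$ of $\mat K$ divided by $\sqrt{K_{s_1s_1}}$ (or zero if this vanishes), and use $K_{s_1s_2}=0$.

Let $\mat A=(\mat A_1,\mat A_2)$ have $m$ columns, and let $\mathcal V_j\subset\mathbb R^m$ be the orthogonal complement of its row $d_j$. Then $\sigma_j$ is the length of the projection of $\mat A^T\mat g_j$ on $\mathcal V_j$. Perturb $\mat A$ so that its entries are rational and its rows have length below one, keeping zero entries zero. The change in $\sigma_j$ can be made arbitrarily small.

Let $\zeta=(\zeta_1,\zeta_2)\in\tau'\mathbb Z^m$ have probabilities proportional to $e^{-\|\zeta\|^2/2}$, and put $\mat U^{(k)}=\mat A_k\zeta_k$. The power conditions hold for small $\tau'$. Given $U_{d_j}$, the projection of $\zeta$ on $\mathcal V_j$ has the same Gaussian weights on a translate of $\tau'(\mathbb Z^m\cap\mathcal V_j)$. This lattice spans $\mathcal V_j$, because $\mat A$ is rational. By convergence of Riemann sums, the projection tends weakly to a standard normal vector in $\mathcal V_j$ as $\tau'\to0$, along any sequence of translates. Hence
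\begin{equation*}
\liminf_{\tau'\to0}I(\mat g_j^T\mat U;\mat g_j^T\mat U+\nu Z|U_{d_j})\geq C(\sigma_j^2/\nu^2).
\end{equation*}
Adding $h(\nu Z)$ gives the entropy bound, with room to spare. Fix a small $\tau'$ and condition $\zeta$ on a large centered cube. This preserves independence and the power conditions. By semicontinuity for each value of $U_{d_j}$ and Fatou's lemma, it also preserves the entropy bound. Finally, let $\tau$ be $\tau'$ divided by a common denominator of $\mat A$.
\end{proof}

\subsection{Parameters and words}

Fix small $\varepsilon,\delta>0$ and apply Lemma \ref{Beam} with $\nu=\delta\min\{|h_{12}|,|h_{21}|\}$. Next fix a large number $\Delta$, and then a much larger integer $q\geq\Delta$. The requirements on them appear below, and none involves $P$. Asymptotic notation refers to $P\to\infty$ with all of these fixed. Put
\begin{equation*}
\beta_i=\frac12\log\frac{\Delta^2\rho_i^2}{2\pi e}.
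\end{equation*}
We may assume $3\varepsilon<\beta_i<\log q$, and that $q>2\max|U_u|/\tau$ and $\log q>H(U_u)+2\varepsilon$ for all $u$.

Let $\ell$ be the largest integer with $Q\triangleq q^\ell\leq\sqrt P/\log P$. Then
\begin{equation}\label{Lambda}
\ell=\Theta(\log P),\qquad \Lambda\triangleq\log Q=\tfrac12\log P-o(\ell).
\end{equation}
A \emph{word} $W$ is an element of $\mathbb Z_Q=\{0,\dots,Q-1\}$. Its base-$q$ digits are $W(1),\dots,W(\ell)$. It is transmitted in one slot as
\begin{equation*}
\pam W=\theta\sqrt P\,W/Q.
\end{equation*}
The constant $\theta>0$ is so small that all side-slot signals below have power at most $P/2$ for large $P$. The signal points are at least $\theta\log P$ apart. So a word, or a sum of words, observed in Gaussian noise of bounded variance is decoded with error probability $2^{-\Omega(\ell^2)}$. Decoding in the next two lemmas is meant in this sense.

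We also use a packing bound. Draw $M$ codewords independently and uniformly from $\mathcal S\subset\mathbb Z_Q$. Suppose one is observed with an additive error $E$, and that this codeword and $E$ are jointly independent of the other codewords. For any $\mathcal E\subset\mathbb Z_Q$, searching for the unique codeword whose implied error lies in $\mathcal E$ recovers the index and $E$, except with probability at most
\begin{equation}\label{Pack}
\Pr(E\notin\mathcal E)+M|\mathcal E|/|\mathcal S|.
\end{equation}

\subsection{Two short exchanges}

\begin{lemma}\label{Deliver}
Assume (N1). Let $v\in\mathcal A$, and let each $s_k$ hold words $W_k,G_k$. There is a two-slot exchange after which $v$ decodes $W_1+W_2$. Each destination other than $v$ can decode $(G_1,G_2)$ if it is told $(W_1,W_2)$. If $v$ is a destination, it can decode $G_2$ if it is told $G_1$.
\end{lemma}

\begin{proof}
In the first slot $s_k$ sends $\pam{G_k}$, which gives the last claim. In the second slot each source $s_k\neq v$ sends $\pam{W_k}/h_{s_kv}$, and $v$ repeats its first observation. Since $v$ does not hear itself, it decodes the sum, adding its own word if it is a source. A destination $d\neq v$ that removes $W_1,W_2$ has noisy versions of $\sum_kh_{s_kd}\pam{G_k}$ and $\sum_kh_{s_kv}\pam{G_k}$. These forms are linearly independent by (N1).
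\end{proof}

\begin{lemma}\label{Collect}
Assume (N2) and (N3). Let each $s_k$ hold a word $G_k$, and each $u\in\mathcal H_i$ a word $V_u$. There is a two-slot exchange after which $d_1$ decodes $G_1$, $d_2$ decodes $G_2$, and in addition:

(a) if $s_j$ is deaf, $d_j$ decodes $G_i+\sum_{u\in\mathcal H_i}V_u$;

(b) if $s_j$ listens, it decodes $V_w$ for one prescribed $w\in\mathcal H_i\setminus\{s_j\}$.
\end{lemma}

\begin{proof}
By symmetry let $j=1$ and $i=2$. Each participating node $u$ sends a symbol $x_u$ in the first slot and $\lambda_ux_u+\phi_uY_u(1)$ in the second. After removing the echo of its own symbol, a receiver $v$ has, up to noise of bounded variance,
\begin{equation*}
\sum_{u\neq v}h_{uv}x_u\quad\text{and}\quad\sum_{u\neq v}(\lambda_u+L_{uv})h_{uv}x_u,
\end{equation*}
where $L_{uv}=\sum_r\phi_rh_{ur}h_{rv}/h_{uv}$ and $r$ runs over the forwarding nodes. Call $\lambda_u+L_{uv}$ the \emph{slope} of $u$ at $v$. If the slopes at $v$ take exactly two values, then $v$ can solve for the sum of $h_{uv}x_u$ over each of the two classes.

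(a) Let $x_{s_1}=\pam{G_1}$, $x_{s_2}=\pam{G_2}/h_{21}$, and $x_u=\pam{V_u}/h_{ud_1}$ for $u\in\mathcal H_2\setminus\{d_1\}$. The latter nodes are the relays and, in the cooperative setup, $d_2$. Only the relays forward, with the coefficients in (N3), so $D_u=L_{ud_1}-L_{ud_2}$ for sources and relays. Set $\lambda_{s_1}=-\mu-L_{s_1d_2}$, and $\lambda_u=-L_{ud_1}$ for all other senders.

At $d_1$, the slope of $s_1$ is $D_{s_1}-\mu\neq0$ and all other slopes are zero. So $d_1$ decodes $G_1$ and, after adding $V_{d_1}$, the required sum. At $d_2$, the relays and $s_1$ have slope $-\mu$, while $s_2$ has slope $-D_{s_2}\neq-\mu$. So $d_2$ decodes $G_2$.

(b) Let $x_{s_k}=\pam{G_k}$ and $x_w=\pam{V_w}$. Only $w$ forwards, with $\phi_w=1$, so $L_{wv}=0$. Set $\lambda_w=0$, $\lambda_{s_1}=-L_{s_1d_2}$ and $\lambda_{s_2}=-L_{s_2d_1}$. At $d_1$, $d_2$ and $s_1$, all slopes vanish except those of $s_1$, $s_2$ and $s_2$, respectively. These are
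\begin{equation*}
L_{s_1d_1}-L_{s_1d_2},\quad L_{s_2d_2}-L_{s_2d_1},\quad L_{s_2s_1}-L_{s_2d_1}.
\end{equation*}
They are non-zero multiples of the three minors in (N2) with $u=w$. Hence the three receivers decode $G_1$, $G_2$ and $V_w$.
\end{proof}

\subsection{The frame}

All data drawn by the sources below are mutually independent. Fresh words and indices are uniform.

\emph{Phase 1: distribution.} Source $s_k$ draws $\ell$ independent copies $\mat U^{(k)}(t)$ as common data. To give the sequence $U_u^\ell$ to a node $v$, use Lemma \ref{Deliver} with fresh common words $G_1,G_2$ and
\begin{equation*}
W_k=\sum_{t=1}^\ell q^{t-1}U^{(k)}_u(t)/\tau\pmod Q.
\end{equation*}
Since $|U_u|/\tau<q/2$, the sum $W_1+W_2$ determines $U_u^\ell$. In this way each relay or full-duplex destination $v$ gets $U_v^\ell$, and each listening source gets all of $\mat U^\ell$. A deaf source already knows its own sequence.

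When $v$ is a destination, the unused part of the word is filled with data. Source $s_1$ adds to $W_1$ a codeword selected by a common index $p_v$, which takes $\lfloor Q2^{-\ell(H(U_v)+2\varepsilon)}\rfloor$ values. Apply (\ref{Pack}) with $\mathcal S=\mathbb Z_Q$, and with $\mathcal E$ given by the at most $2^{\ell(H(U_v)+\varepsilon)}$ typical sequences. It shows that $v$ decodes $(p_v,U_v^\ell)$ with error probability $2^{-\Omega(\ell)}$.

\emph{Phase 2: main slots.} In slot $t=1,\dots,\ell$, node $u$ sends $(1-2\delta)\sqrt P\,U_u(t)$. Source $s_i$ adds to this
\begin{equation*}
B_i(t)+\frac\Delta qF_i(t),\qquad B_i(t)=\Delta\big\lfloor\delta\sqrt P\,\xi_i(t)/\Delta\big\rfloor .
\end{equation*}
The $\xi_i(t)$ are i.i.d.\ standard normal variables conditioned on $[-\ell,\ell]$, and $B_i^\ell$ is common. The word $F_i$ is chosen as follows.
\begin{itemize}
\item If $s_j$ is deaf, $F_i=\Phi_i+\Psi_i$, where $\Phi_i$ is a fresh private word and $\Psi_i$ a fresh common word.
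\item If $s_j$ listens, $F_i$ is a codeword selected by a private index $a_i\in\{0,\dots,M_i-1\}$, where $M_i=\lfloor2^{\ell(\beta_i-3\varepsilon)}\rfloor$. The code is drawn from the set $\mathcal S$ of words with all digits in $[q/\sqrt\Delta,\,q-q/\sqrt\Delta]$. For large $\Delta$, we have $|\mathcal S|\geq Q(1-3/\sqrt\Delta)^\ell\geq Q2^{-\ell\varepsilon}$.
\end{itemize}

\emph{Phase 3: collection.} This phase is run once for each $i$. Maximal ratio combining of the main slots would give
\begin{equation*}
\sum_{v\in\mathcal H_i}\frac{h_{s_iv}}{\rho_i^2}Y_v(t)=B_i(t)+\frac\Delta qF_i(t)+J(t)+\tilde Z(t).
\end{equation*}
Here $J(t)$ is a linear function of $\mat U(t)$ and $X_{s_j}(t)$, and the $\tilde Z(t)$ are i.i.d.\ $\mathcal N(0,\rho_i^{-2})$. Define words $V_v$, known to $v$, and $V_0$ by their digits
\begin{equation*}
V_v(t)=\Big\lfloor\frac{qh_{s_iv}Y_v(t)}{\Delta\rho_i^2}\Big\rfloor,\quad V_0(t)=\Big\lfloor\frac{qJ(t)}\Delta\Big\rfloor\pmod q,
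\end{equation*}
and define $E_i\in\mathbb Z_Q$ by
\begin{equation}\label{Sum}
\sum_{v\in\mathcal H_i}V_v=V_0+F_i+E_i.
\end{equation}
The number $qB_i(t)/\Delta$ is a multiple of $q$. Rounding and carries each change a digit by at most $n_0=N+4$. So $E_i(t)$ is congruent modulo $q$ to an integer within $2n_0$ of $q\tilde Z(t)/\Delta$.

Let $\mathcal E_i$ consist of the words whose digit vector is congruent modulo $q$ to an integer vector of length at most $\sqrt\ell\,(2^{\varepsilon/2}q/(\Delta\rho_i)+2n_0)$. The Chernoff bound gives $\Pr(E_i\notin\mathcal E_i)=2^{-\Omega(\ell)}$. A ball of radius $x\sqrt\ell$ has volume at most $(2\pi ex^2)^{\ell/2}$, and so contains at most $(2\pi e(x+\frac12)^2)^{\ell/2}$ integer points. For large $q$ it follows that
\begin{equation}\label{List}
|\mathcal E_i|\leq Q\,2^{-\ell(\beta_i-\varepsilon)}.
\end{equation}

\emph{If $s_j$ is deaf,} use Lemma \ref{Collect}(a) with $G_i=-\Phi_i$ and a fresh private word $G_j$. By (\ref{Sum}), $d_j$ obtains
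\begin{equation}\label{Bonus}
V_0+\Psi_i+E_i.
\end{equation}
The word $\Phi_i$ interferes at $d_j$. Because it was also sent in the main slots, the other nodes can jointly cancel it, although none of them need know it. What remains is a new observation of common data.

\emph{If $s_j$ listens,} use Lemma \ref{Collect}(b) once for each $w\in\mathcal H_i\setminus\{s_j\}$, with fresh private words. Source $s_j$ knows $V_0$, so it obtains $F_i+E_i$. By (\ref{Pack}) and (\ref{List}), it decodes $a_i$ with error probability $2^{-\Omega(\ell)}$. In one further \emph{nulling slot}, $s_i$ sends $h_{jj}\pam{a_i}$ and $s_j$ sends $\pam{T_j}-h_{ij}\pam{a_i}$, where $T_j$ is a fresh common word. The destinations receive
\begin{align}
Y_{d_j}&=h_{jj}\pam{T_j}+Z_{d_j},\nonumber\\
Y_{d_i}&=h_{ji}\pam{T_j}+(h_{11}h_{22}-h_{12}h_{21})\pam{a_i}+Z_{d_i}.\label{Null}
\end{align}
The determinant is non-zero by (N1), since the setup is cooperative.

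\subsection{Achievable rates}

The number $n_s$ of side slots in the frame does not depend on $P$. This leads to the following theorem.

\begin{theorem}\label{Lower}
Consider either setup with non-degenerate gains. For every $\eta>0$ there are $R_0$ and $P_0$ such that, for $P\geq P_0$, all pairs with $R_1,R_2\geq R_0$ and
\begin{equation*}
R_1+R_2\leq\tfrac12\log P+\Gamma-\eta
\end{equation*}
are achievable.
\end{theorem}

\begin{proof}
Let $\Xi_k$ and $\Pi_k$ be the common and private data of $s_k$ in one frame, and let $\Xi=(\Xi_1,\Xi_2)$. Let $O_k$ consist of the observations and decisions of $d_k$. Repeating the frame gives a memoryless IC with inputs $(\Xi_k,\Pi_k)$ and outputs $O_k$.

Use independent random codebooks for the four data streams. Each destination decodes both common messages, treating the private ones as noise, and then its private message. As in \cite{HK}, the rates per frame need only satisfy
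\begin{align}
R_{k,p}&<I(\Pi_k;O_k|\Xi),\qquad R_{k,c}<I(\Xi_k;O_j|\Xi_{3-k}),\nonumber\\
R_{1,c}&+R_{2,c}<I(\Xi;O_j),\qquad j,k\in\{1,2\}.\label{HKrates}
\end{align}

\emph{Errors within the frame.} Call the frame ideal if every decision in Phases 1 and 3 is replaced by the correct value. By the estimates above and the union bound, the inner codes can be fixed so that the actual and ideal frames differ with probability $2^{-\Omega(\ell)}$. The data alphabets have logarithmic size $O(\ell^2)$. Conditioning on whether the frames differ therefore shows that each term in (\ref{HKrates}) changes by at most $1+o(1)$. We evaluate the ideal frame. By Fano's inequality, anything decodable with error probability $2^{-\Omega(\ell)}$ may be treated as known.

\emph{Power.} In the main slots each node has power at most $((1-\delta)\sqrt P+\Delta)^2+o(P)$, where the last term covers wrong decisions on the bounded variables $U_u(t)$. So the mean power over a frame is below $P$. By the law of large numbers, most long outer codebooks meet all power constraints and have a small error probability.

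\emph{Private data.} By Lemma \ref{Collect} and (\ref{Null}), $d_k$ can decode $\Pi_k$ given the words $T_1,T_2$ (those that exist). Thus $I(\Pi_k;O_k|\Xi)=H(\Pi_k)-o(\ell)$.

\emph{Common data.} Fix $j$. We expand $I(\Xi;O_j)$ by the chain rule, revealing functions of $\Xi$ in the order below. Variables absent from the setup are skipped, and terms $o(\ell)$ are omitted.

1) Reveal $T_1,T_2$. By (\ref{Null}), $T_j$ contributes $\Lambda$. The word $T_i$ is decodable given $a_j$, so it contributes at least $\Lambda-\log M_j$.

2) Reveal $(p_{d_j},U_{d_j}^\ell)$. This pair is decoded in Phase 1 and contributes its entropy, $\Lambda-2\ell\varepsilon$.

3) Reveal $(\mat U^\ell,B_j^\ell)$. Given the earlier variables, the pairs $(\mat U(t),B_j(t))$ are independent over $t$. The contribution is therefore at least
\begin{equation*}
\sum_tI\big(\mat U(t),B_j(t);Y_{d_j}(t)\big|U_{d_j}(t)\big).
\end{equation*}
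As $P\to\infty$, along any sequence of slots $t$, the triple $(\mat U(t),B_j(t)/\sqrt P,Y_{d_j}(t)/\sqrt P)$ tends weakly to $(\mat U,\delta\xi_j,Y)$. Here $\xi_1,\xi_2$ are independent standard normal variables and
\begin{equation*}
Y=(1-2\delta)\mat g_j^T\mat U+\delta h_{jj}\xi_j+\delta h_{ij}\xi_i .
\end{equation*}
Apply semicontinuity for each of the finitely many values of $U_{d_j}$. Each summand is at least $h(Y|U_{d_j})-\frac12\log(2\pi e\delta^2h_{ij}^2)-o(1)$, uniformly in $t$. Additional independent noise cannot lower differential entropy, so Lemma \ref{Beam} bounds the contribution from below by
\begin{equation}\label{Top}
\ell\Big[\frac12\log\frac{(1-2\delta)^2\sigma_j^2}{\delta^2h_{ij}^2}-\varepsilon\Big].
\end{equation}

4) Reveal $\Psi_j$, with a non-negative contribution, and then $B_i^\ell$. Destination $d_j$ now knows $\Pi_j$, and hence $F_j$ and the main-slot inputs $X_{s_j}^\ell$. From $Y_{d_j}(t)$ it can compute
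\begin{equation*}
\frac{B_i(t)}\Delta+\Big\lfloor\frac{F_i(t)}q+\frac{Z_{d_j}(t)}{\Delta h_{ij}}\Big\rfloor .
\end{equation*}
For either choice of $F_i$, the number $F_i(t)/q$ lies outside $[1/\sqrt\Delta,1-1/\sqrt\Delta]$ with probability at most $3/\sqrt\Delta$. The mean absolute value of the integer error term thus tends to zero as $\Delta\to\infty$, uniformly in $q\geq\Delta$. So does its entropy, which we make smaller than $\varepsilon$. Also, $H(B_i(t))\geq h(\delta\sqrt P\xi_i(t))-\log\Delta$. The contribution is at least
\begin{equation}\label{Mid}
\ell\Big[\frac12\log\frac{2\pi e\delta^2P}{\Delta^2}-\varepsilon\Big].
\end{equation}

5) If $s_j$ is deaf, reveal $\Psi_i$. The word $V_0$ of the corresponding collection phase is now known. By (\ref{Bonus}) and (\ref{List}), the contribution is at least $\Lambda-H(E_i)\geq\ell(\beta_i-\varepsilon)$.

6) Reveal both sequences $\mat U^{(k)}(t)$ and $p_{d_i}$, and then the words $G_1,G_2$ of Phase 1. Each use of Lemma \ref{Deliver} contributes $2\Lambda$ if $v\neq d_j$, and at least $\Lambda$ if $v=d_j$.

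\emph{The sum.} Add these contributions to $H(\Pi_1)+H(\Pi_2)$. Each use of Lemma \ref{Deliver} gives $2\Lambda$ by steps 2 and 6, with a total loss of at most $2\ell\varepsilon$. Each use of Lemma \ref{Collect} gives $2\Lambda$ of private data. The nulling slot for $a_j$ gives $\Lambda$ together with $H(a_j)$, and the nulling slot for $a_i$ gives $\Lambda$ by itself. So every side slot gives $\Lambda$.

There remain (\ref{Top}), (\ref{Mid}), and either step 5 (if $s_j$ is deaf) or $H(a_i)$ (if $s_j$ listens). In both cases the last term is at least $\ell(\beta_i-3\varepsilon)$. The factors $\delta^2$ and $\Delta^2/(2\pi e)$ cancel, and
\begin{multline*}
H(\Pi_1)+H(\Pi_2)+I(\Xi;O_j)\geq n_s\Lambda\\
+\ell\Big[\frac12\log\frac{(1-2\delta)^2P\sigma_j^2\rho_i^2}{h_{ij}^2}-7\varepsilon\Big]-o(\ell).
\end{multline*}
Divide by $\ell+n_s$ and use (\ref{Lambda}). For both $j$, the result is at least
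\begin{equation*}
\tfrac12\log P+\Gamma+\log(1-2\delta)-7\varepsilon-o(1).
\end{equation*}
This exceeds $\frac12\log P+\Gamma-\eta/2$ if $\varepsilon,\delta$ are small and $P$ is large.

\emph{Individual rates.} Given the rest of $\Xi$, either destination observes $B_k(t)$ with an error of bounded second moment. Hence $I(\Xi_k;O_j|\Xi_{3-k})\geq\ell(\frac12\log P-O(1))$, which is $\frac12\log P-O(1)$ per channel use. The private rates are $O(1)$ per channel use. Set them just below their limits in (\ref{HKrates}), and assign the rest of $R_k$ to the common message. For large $R_0$ the common rates are non-negative, and at most $\frac12\log P+\Gamma-R_0$ per channel use. All constraints in (\ref{HKrates}) then hold.
\end{proof}

\section{The Symmetric Network}

As an example, take the passive setup with positive gains $h_{11}=h_{22}=h_d$ and $h_{12}=h_{21}=h_c\neq h_d$. Let all source-relay gains be $h_{sr}>0$ and all relay-destination gains be $h_r>0$. The gains between relays are arbitrary.

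\begin{corollary}\label{Sym}
In this network, $R_\Sigma(P)\geq R_{\rm sym}-o(1)$, where
\begin{align*}
R_{\rm sym}={}&C\Big(P\big(h_d^2+h_c^2+N^2h_r^2+\sqrt2Nh_r(h_d+h_c)\big)\Big)\\
&+C\big(Nh_{sr}^2/h_c^2\big).
\end{align*}
\end{corollary}

\begin{proof}
(N1) holds since $h_c\neq h_d$, and (N2) is void. For $N\geq1$, (N3) holds with $\mu=0$ and a single non-zero $\phi_r$. By the Cauchy--Schwarz inequality and $K_{s_1s_2}=0$, the average of $\sigma_1^2$ and $\sigma_2^2$ is at most the coefficient of $P$ above. Both attain this value when $U_{s_1},U_{s_2}$ have unit variance and $U_r=(U_{s_1}+U_{s_2})/\sqrt2$ for all $r$. Now apply Theorem \ref{Lower}.
\end{proof}

\section{Gap Analysis}

\subsection{Full-duplex destinations}

In the cooperative setup $\bar\Gamma=\Gamma$. Theorems \ref{Upper} and \ref{Lower} then give the main result.

\begin{theorem}\label{Main}
In the cooperative setup with any $N\geq0$ and fixed non-degenerate gains,
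\begin{equation*}
\lim_{P\to\infty}\Big[R_\Sigma(P)-\frac12\log P\Big]=\Gamma .
\end{equation*}
The limit is unchanged if the relays and the listening sources are given the past observations of all nodes over noiseless links.
\end{theorem}

The two theorems also locate the boundary of the capacity region within any $\eta>0$, apart from strips of bounded width along the axes.

Under the conditions of Theorem \ref{Main}, $N$ separate relays are asymptotically as good as one relay with $N$ antennas and power $P$ per antenna. Moreover, $\Gamma$ does not depend on the gains between relays, on those from relays to sources, or on those from destinations to relays and sources.

The formula also quantifies the value of many relays. Let the gains between terminals be fixed, and let the magnitudes of the source-relay and relay-destination gains lie in a fixed interval $[a,b]$ with $a>0$. Then $\rho_i^2=\Theta(N)$ and $\sigma_j^2=O(N^2)$. Let $\mat w_j$ be the vector of signs of $h_{rd_j}$, extended by zero to the terminals. The choice $\mat K=\frac12(\mat w_1\mat w_1^T+\mat w_2\mat w_2^T)$ gives $\sigma_j^2\geq a^2N^2/2$. Hence
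\begin{equation*}
\Gamma=\tfrac32\log N+O(1).
\end{equation*}
For non-degenerate gains, and with the limit in $P$ taken first, $N$ relays are thus worth a power gain of order $N^3$.

\subsection{Passive terminals}

Comparing the definitions of $\Gamma$ and $\bar\Gamma$ gives the following consequence of Theorems \ref{Upper} and \ref{Lower}.

\begin{theorem}\label{Passive}
In the passive setup with any $N\geq0$ and fixed non-degenerate gains,
\begin{multline*}
-o(1)\leq R_\Sigma(P)-\tfrac12\log P-\Gamma\\
\leq\max_{i\neq j}C\bigg(\frac{(h_{ii}^2-h_{ij}^2)^+}{h_{ij}^2+\sum_rh_{s_ir}^2}\bigg)+o(1).
\end{multline*}
In particular, $R_\Sigma(P)=\frac12\log P+\Gamma+o(1)$ if $|h_{12}|\geq|h_{11}|$ and $|h_{21}|\geq|h_{22}|$.
\end{theorem}

So $R_{\rm sym}$ is the asymptotic sum capacity of the symmetric network for $h_c>h_d$. For $h_c<h_d$, its asymptotic gap is at most $C\big((h_d^2-h_c^2)/(h_c^2+Nh_{sr}^2)\big)$. The term $C(h_{sr}^2/h_c^2)$ from the finite-power gap estimates of \cite{CS} has become part of the achievable rate. The remaining gap tends to zero as $Nh_{sr}^2$ grows.

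Non-degeneracy cannot simply be omitted. Suppose that $N\geq1$ and $h_{ud_1}=h_{ud_2}$ for all transmitters $u$ in the passive setup. Either destination can then decode both messages, so $R_\Sigma(P)\leq\max_{\mat K}C(P\sigma_1^2(\mat K))$. This falls short of $\frac12\log P+\Gamma$, because $\rho_i>|h_{ij}|$.

\section{Conclusion}

For fully connected two-user networks with full-duplex destinations, any number of relays, and non-degenerate real gains, the sum capacity has been determined up to a term that vanishes at high SNR. For passive terminals the same holds under strong interference, and an explicit gap was given otherwise. The results concern fixed gains, and the convergence is not claimed to be uniform in them. The exact constant remains open for passive terminals under weak or mixed interference, for listening sources with silent destinations, and for more than two users.

\begin{thebibliography}{99}
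\bibitem{SahinErkip} O. Sahin and E. Erkip, ``Achievable rates for the Gaussian interference relay channel,'' in \emph{Proc. IEEE GLOBECOM}, 2007.
\bibitem{Maric} I. Mari\'c, R. Dabora, and A. J. Goldsmith, ``Relaying in the presence of interference: Achievable rates, interference forwarding, and outer bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{TianYener} Y. Tian and A. Yener, ``The Gaussian interference relay channel: Improved achievable rates and sum rate upperbounds using a potent relay,'' arXiv:1102.0043.
\bibitem{CS} A. Chaaban and A. Sezgin, ``Achievable rates and upper bounds for the interference relay channel,'' arXiv preprint, Aug. 2010.
\bibitem{CS2} A. Chaaban and A. Sezgin, ``On the generalized degrees of freedom of the Gaussian interference relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Gherekhloo} S. Gherekhloo, A. Chaaban, and A. Sezgin, ``Cooperation for interference management: A GDoF perspective,'' arXiv:1505.05277.
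\bibitem{Bassi} G. Bassi, P. Piantanida, and S. Yang, ``Capacity bounds for a class of interference relay channels,'' arXiv:1403.3036.
\bibitem{HM} A. H{\o}st-Madsen, ``Capacity bounds for cooperative diversity,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{PVs} V. M. Prabhakaran and P. Viswanath, ``Interference channels with source cooperation,'' arXiv:0905.3109.
\bibitem{PVd} V. M. Prabhakaran and P. Viswanath, ``Interference channels with destination cooperation,'' arXiv:0907.2702.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Capacity of wireless networks within $o(\log(\mathrm{SNR}))$: The impact of relays, feedback, cooperation and full-duplex operation,'' arXiv:0802.0534.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
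\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{GCJ} K. Gomadam, V. R. Cadambe, and S. A. Jafar, ``Approaching the capacity of wireless networks through distributed interference alignment,'' arXiv:0803.3816.
\bibitem{Mohajer} S. Mohajer, S. N. Diggavi, C. Fragouli, and D. N. C. Tse, ``Approximate capacity of a class of Gaussian interference-relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Posner} E. C. Posner, ``Random coding strategies for minimum entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\end{thebibliography}

\end{document}
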